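# The Best Average Convergence Attainable with the FastICA Map in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single-unit FastICA algorithm with kurtosis contrast converges cubically from almost every start, yet its average inter-channel interference (ICI) asymptotically falls only by a factor of three per iteration. We determine how far this can be improved by arbitrary randomized algorithms that access the data through the same map. We assume noiseless whitened mixtures, infinite data, exact arithmetic, and kurtoses that are zero or have magnitudes in a fixed positive range. For small $\varepsilon$ and $m$ sources with $\sqrt{\log(1/\varepsilon)}\le m\le1/\varepsilon$, the number of evaluations necessary and sufficient for average ICI $\varepsilon$ on the worst mixture has order
$$\frac{(\log\log(1/\varepsilon))^2}{\log\log\log(1/\varepsilon)}.$$
In this regime, the rate $3^{-t}$ can thus be improved to $\exp(-\exp(\Theta(\sqrt{t\log t})))$ and no further. In particular, no such algorithm converges cubically on average. At the lower end of the range of $m$, the lower bound holds for equal kurtoses. Matching bounds are also given for a range of smaller mixtures and for parallel evaluations.

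## 1 Introduction

FastICA [1] extracts one source from a whitened mixture $\mathbf z=\mathbf A\mathbf s$, where $\mathbf A=[\mathbf a_1\cdots\mathbf a_m]$ is orthogonal and the independent sources have kurtoses $\kappa_i$. With the kurtosis contrast and infinite data, it iterates, up to normalization, the map
$$F(\mathbf w)=E\{\mathbf z(\mathbf w^T\mathbf z)^3\}-3\|\mathbf w\|^2\mathbf w=\sum_{i=1}^m\kappa_i(\mathbf a_i^T\mathbf w)^3\mathbf a_i. \tag{1}$$
In terms of the combined system vector $\mathbf c=\mathbf A^T\mathbf w$, the quality of $\mathbf w\neq0$ is measured by
$$ICI(\mathbf w)=\frac{\sum_i c_i^2}{\max_i c_i^2}-1\in[0,m-1]. \tag{2}$$

Douglas observed that the mean of (2) over random starts follows a "(1/3)rd Rule" [2], and proved it for two sources [3]. Douglas, Yuan, and Oja [4] showed that for every fixed mixture
$$E\{ICI_t\}=g_m(\kappa_1,\dots,\kappa_m)\,3^{-t}+o(3^{-t}). \tag{3}$$
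An average ICI of $\varepsilon$ therefore costs about $\log_3(1/\varepsilon)$ iterations, whereas a typical run needs about $\log_3\log(1/\varepsilon)$. The gap comes from rare starts in which two sources are nearly tied. Can an algorithm that remembers its iterates, detects ties, and restarts at will close this gap?

Earlier work does not appear to address this question. Exact line search has been proposed as a faster use of the kurtosis contrast [5]. The analyses of tensor power iteration in [6, 7] exclude rare bad starts, which are the ones that determine (3). The lower bounds in [8] concern power iteration on overcomplete tensors. Lower bounds for all adaptive algorithms are known for matrix–vector products [9, 10], and Section 4 adapts the rotation-invariance idea of [10].

In this paper, we prove that for large mixtures most of the gap can be closed, but not all of it. The upper bound alternates FastICA iterations with short Krylov searches. The matching lower bound uses ties nested within ties. The two together fix the optimal number of evaluations up to an absolute constant factor, under the conditions of Theorem 1. Logarithms are natural unless a base is shown.

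## 2 Behavior of Polynomials on Nested Clusters

We first develop the tool behind the lower bound. With equal kurtoses, FastICA applies $x\mapsto x^{3^t}$ to each entry of the initial combined vector. Other algorithms can apply other polynomials, in several variables.

Fix integers $t,W\ge1$ and put $n=tW+1$. Begin with the list of the $n$ coordinate functions on $\mathbb R^n$. In each of $t$ stages, form $W$ linear combinations of the current list and append their cubes. Let $\mathcal P$ be the set of all linear combinations of any final list so obtained.

Each $P\in\mathcal P$ has degree at most $3^t$ and is specified by at most $2n^2$ real parameters. For fixed $\mathbf x$, the value $P(\mathbf x)$ has degree at most $4^t$ in those parameters, since each stage changes that degree from $d$ to at most $3d+1$.

Fix an integer $L$ with $1\le L\le t$, and write
$$\sigma=10n\,3^{t/L},\qquad\delta=e^{-\sigma},\qquad Q(\mathbf x,r)=\mathbf x+[-r,r]^n.$$

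**Lemma 1:** *Let $P$ have degree at most $3^t$, with $P(\mathbf x_*)=1$. Suppose that for each $j=0,\dots,L-1$, we have $|P|\le1$ on at least a fraction $3^{-n}/2$ of $Q(\mathbf x_*,3\delta^j)$. Then $P\ge1/2$ on $Q(\mathbf x_*,3\delta^L)$.*

*Proof:* We use two classical facts about polynomials of degree at most $d$.

- By the Remez inequality of Brudnyi and Ganzburg [11], the maximum modulus on a convex body in $\mathbb R^n$ is at most $(4n/\gamma)^d$ times the supremum of the modulus on any subset of relative volume $\gamma$.
- By Bernstein's inequality, a univariate polynomial bounded by one on $[-1,1]$ is bounded by $(1+\sqrt2)^d$ on the complex unit disk. Its coefficients obey the same bound.

Apply the second fact along lines through the origin, and note that $8n3^n(1+\sqrt2)\le e^{5n}$. It follows that if a polynomial of degree at most $d$ is bounded by $Y$ on a fraction $3^{-n}/2$ of $[-3,3]^n$, then each of its homogeneous parts is bounded by $Ye^{5nd}$ on that cube.

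Write $P(\mathbf x_*+\mathbf y)=\sum_rP_r(\mathbf y)$ with $P_r$ homogeneous of degree $r$, and set
$$\beta_r=\max_{[-3,3]^n}|P_r|,\qquad H_j=\max_r\beta_r\delta^{jr}\ge1.$$
The hypothesis for $j=0$ gives $\log H_0\le5n3^t$. For $1\le j<L$, let $d=\lfloor(\log H_{j-1})/\sigma\rfloor$. Then
$$\sum_{r>d}\beta_r\delta^{jr}\le2H_{j-1}\delta^{d+1}\le2.$$
Hence $\sum_{r\le d}\delta^{jr}P_r$ is bounded by $3$ on a fraction $3^{-n}/2$ of $[-3,3]^n$. This gives $H_j\le3e^{5nd}$, and so
$$\log H_j\le\log3+\rho\log H_{j-1},\qquad\rho=5n/\sigma=\tfrac12\,3^{-t/L}. \tag{4}$$
Iterating (4) yields
$$\log H_{L-1}\le2\log3+\sigma3^t\rho^L\le2\log3+\sigma/2.$$
On $Q(\mathbf x_*,3\delta^L)$ we therefore have $|P-1|\le2\delta H_{L-1}\le18e^{-\sigma/2}\le1/2$. ∎

Next we show that, with a small but controlled probability, Gaussian points force the hypothesis of Lemma 1 for all of $\mathcal P$ at once. The use of a few points to test all easily computed polynomials goes back to Heintz and Schnorr [12].

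**Lemma 2:** *Let $m\ge2(100n^3)^L$, and let $\mathbf x_1,\dots,\mathbf x_m$ be independent standard Gaussian points in $\mathbb R^n$. With probability at least $\exp(-14n^2mL3^{t/L})$, the following holds for every $P\in\mathcal P$: the second largest of the numbers $|P(\mathbf x_i)|$ is at least half the largest.*

*Proof:* We first draw the points from a clustered distribution. Put $b=100n^3$.

Let $X_0$ consist of one uniform point of $[-1,1]^n$. For $j=0,\dots,L-1$, obtain $X_{j+1}$ by keeping $X_j$ and adding, for each $\mathbf x\in X_j$, another $b-1$ independent uniform points of $Q(\mathbf x,\delta^j)$. Thus $|X_L|=b^L$. Assign the remaining $m-b^L$ points to members of $X_L$ in a fixed way, at least one to each. Draw those assigned to $\mathbf x$ uniformly from $Q(\mathbf x,\delta^L)$.

The configuration lies in $[-3,3]^n$. In the maximum norm, every point is within $2\delta^j$ of a member of $X_j$, and within $\delta^L$ of another point.

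Call the configuration *good* if, for all $j<L$, $\mathbf x\in X_j$ and $P\in\mathcal P$, the following holds. Whenever $\{P^2>1\}$ covers more than half of $Q(\mathbf x,\delta^j)$, it contains one of the $b-1$ points drawn in that cube.

We bound the probability of failure with two standard results.

- Any $N\ge p$ polynomials of degree at most $\Delta$ in $p$ real variables have at most $(8e\Delta N/p)^p$ sign patterns (Warren's bound, as stated in [13]).
- Suppose a class of sets cuts out at most $S$ subsets of any $2s$ points, where $s\ge16$. Then $s$ independent samples miss some member of probability greater than $1/2$ with probability at most $2S\,2^{-s/4}$ [14].

Take $s=b-1$, $N=2s$, $p=2n^2$ and $\Delta=2\cdot4^t$. The sets $\{P^2>1\}$ then have $S\le(1088\,n4^n)^{2n^2}$. There are at most $b^n$ cubes, and $n\ge2$. The failure probability is therefore at most
$$2b^n(1088\,n4^n)^{2n^2}2^{-(b-1)/4}\le2^{-7n^3}<\tfrac12.$$

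Consider a good configuration and a $P\in\mathcal P$ that does not vanish at all of its points. Choose a point $\mathbf x_*$ of the configuration maximizing $|P|$, and rescale so that $P(\mathbf x_*)=1$. No point lies in $\{P^2>1\}$. Hence $|P|\le1$ on at least half of each cube $Q(\mathbf x,\delta^j)$ with $j<L$ and $\mathbf x\in X_j$. For each $j$, one of these cubes lies inside $Q(\mathbf x_*,3\delta^j)$. Lemma 1 applies, and gives $P\ge1/2$ at a second point of the configuration.

Finally, the clustered distribution has density at most $\delta^{-Lnm}$, while the Gaussian density is at least $e^{-6nm}$ on $[-3,3]^{nm}$. The conclusion thus has Gaussian probability at least
$$\tfrac12e^{-nm(L\sigma+6)}\ge\exp(-14n^2mL3^{t/L}).\qquad∎$$

## 3 Optimal Average Behavior for General $m$-Source Mixtures

An *algorithm with $W$ units* works in passes. In each pass, it chooses up to $W$ vectors and receives their exact images under $F$. Its choices may be any measurable functions of its random seed and all earlier answers. It finally outputs a nonzero vector $\hat{\mathbf w}$. Memory and all other computation are free. This model includes FastICA with restarts, momentum, line search, or orthogonalization among $W$ units.

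Fix $K\ge1$. Call a mixture *admissible* if its kurtoses are not all zero and each nonzero one satisfies $1\le|\kappa_i|\le K$. The signs are arbitrary, and the lower limit of one is a normalization. The algorithm knows $m$ and $K$, but neither $\mathbf A$ nor the $\kappa_i$.

Let $t^*(\varepsilon)$ be the least number of passes with which some $W$-unit algorithm achieves $E\{ICI(\hat{\mathbf w})\}\le\varepsilon$ on every admissible $m$-source mixture. Put
$$\Lambda=\log(1/\varepsilon),\qquad\ell=\log\Lambda,\qquad\mu=\min\{m,\Lambda\}. \tag{5}$$
The following theorem is proved in the Appendix.

**Theorem 1:** *There are an absolute constant $C$ and a number $\varepsilon_0(K)>0$ such that, if $\varepsilon\le\min\{\varepsilon_0(K),1/m\}$ and $\mu\ge(\ell W)^{32}$, then*
$$\frac1{140}\,\frac{\ell\log\mu}{\log(\ell W)}\le t^*(\varepsilon)\le C\,\frac{\ell\log\mu}{\log(\ell W)}. \tag{6}$$
*For $m\le2\sqrt\Lambda$, the lower bound holds with all kurtoses known and equal to one. For larger $m$, it holds with $\lceil\sqrt\Lambda\rceil$ kurtoses equal to one and the others zero.*

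Some lower limit on $m$ is unavoidable. With $4m$ evaluations, one can assemble the matrix $\mathbf M$ defined in the Appendix and obtain an exact separating vector by diagonalizing it. The theorem concerns algorithms that use far fewer than $m$ evaluations.

For comparison with (3), let $\mathcal E(m,t)$ be the infimum, over single-unit algorithms with $t$ passes, of the worst average ICI on admissible mixtures.

**Corollary 1:** *There is an absolute constant $c>0$ such that, for $t\ge t_0(K)$ and $t^{33}\le m\le\exp(e^{\sqrt t})$,*
$$\exp(-e^{300D})\le\mathcal E(m,t)\le\exp(-e^{cD}),\qquad D=\max\left\{\sqrt{t\log t},\ \frac{t\log t}{\log m}\right\}. \tag{7}$$
*The lower bound holds for equal kurtoses when $m\le e^{\sqrt{t\log t}}$.*

*Proof:* Choose $\varepsilon$ so that $\ell=\alpha D$ for a constant $\alpha$. For large $t$ we have $\sqrt t\le\ell\le\alpha t$, and the hypotheses of Theorem 1 hold with $W=1$. Observe that $D\min\{\log m,D\}=t\log t$. Hence $\ell\log\mu/\log\ell$ is at most $2\alpha t$ when $\alpha\le1$, and at least $\alpha t/2$ when $\alpha\ge1$. Take $\alpha=\min\{1,1/(2C)\}$ for the upper bound and $\alpha=300$ for the lower bound. ∎

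Within this range, a doubly exponential average $\exp(-e^{\Omega(t)})$ is attainable exactly when $m$ is polynomial in $t$. Once $m\ge e^{\sqrt{t\log t}}$, the optimum is $\exp(-\exp(\Theta(\sqrt{t\log t})))$.

## 4 An Explicit Lower Bound for Equal-Kurtosis Mixtures

For equal kurtoses, the lower bound takes a non-asymptotic form. It controls the probability of an outright failure to separate.

**Theorem 2:** *Let all $m$ kurtoses have the same nonzero value, and let $\mathbf A$ be uniformly distributed on the orthogonal group. Let $n=tW+1$, and let $L$ be an integer with $1\le L\le t$ and $m\ge2(100n^3)^L$. Then every algorithm with $W$ units and $t$ passes satisfies*
$$\Pr\{ICI(\hat{\mathbf w})\ge1/4\}\ge\exp(-14n^2mL3^{t/L}). \tag{8}$$

*Proof:* Fix the algorithm's seed. Let $\mathbf G$ be an $m\times n$ standard Gaussian matrix with rows $\mathbf x_1,\dots,\mathbf x_m$. We sample $\mathbf A$ gradually as the algorithm runs.

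At any moment, $\mathbf A^T$ has been specified on a subspace $V$, with image $V'$. Initially both are zero. Conditionally on what has been revealed, $\mathbf A^T$ is a uniformly random isometry from $V^\perp$ onto $V'^\perp$. There are two ways of extending it.

1. Suppose $\mathbf A^T\mathbf w$ is needed and $\mathbf w\notin V$. Project the next unused column of $\mathbf G$ onto $V'^\perp$ and normalize it. Make this the image of the normalized component of $\mathbf w$ in $V^\perp$.
2. Suppose $\mathbf A\mathbf y$ is needed and $\mathbf y\notin V'$. Using fresh randomness, draw a uniform unit vector of $V^\perp$. Make this the image under $\mathbf A$ of the normalized component of $\mathbf y$ in $V'^\perp$.

Each step samples from the correct conditional distribution.

In each pass, first use step 1 to determine $\mathbf c=\mathbf A^T\mathbf w$ for all the queries. Then use step 2 on the entrywise cubes of these vectors, which determines the answers by (1). Apply step 1 once more to $\hat{\mathbf w}$, and complete $\mathbf A$ uniformly. At most $n$ columns of $\mathbf G$ are used.

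Throughout, $V'$ is spanned by columns of $\mathbf G$ and the cubes already formed. By induction on the passes,
$$\mathbf A^T\hat{\mathbf w}=[P(\mathbf x_1)\ \cdots\ P(\mathbf x_m)]^T$$
for some $P\in\mathcal P$. This polynomial may depend on $\mathbf G$, but the event in Lemma 2 covers all of $\mathcal P$. On that event, $ICI(\hat{\mathbf w})\ge1/4$. ∎

## 5 Conclusions

Under the conditions of Theorem 1, we have determined the cost of reaching a given average ICI with the FastICA map, up to a constant factor. The $\log(1/\varepsilon)$ iterations of the (1/3)rd Rule can be reduced to slightly fewer than $(\log\log(1/\varepsilon))^2$, and nested ties prevent any improvement on (6).

The results assume exact evaluations and very small $\varepsilon$. We make no claim about finite data or numerical stability. We also leave open whether equal-kurtosis mixtures remain this hard when $m$ is much larger than $\log(1/\varepsilon)$, where our hard mixtures contain sources of zero kurtosis.

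## Appendix: Proof of Theorem 1

Throughout, $\Lambda$ is sufficiently large in terms of $K$, and $m\le e^\Lambda$.

### A.1 The lower bound

Let $k=m$ if $m\le2\sqrt\Lambda$, and $k=\lceil\sqrt\Lambda\rceil$ otherwise. Then $\sqrt\mu\le k\le2\sqrt\Lambda$. Put $\xi=\log\mu/\log(\ell W)\ge32$, and choose
$$L=\left\lfloor\frac{\log(k/2)}{7\log(\ell W)}\right\rfloor\ge\frac\xi{14}-\frac87\ge\frac\xi{28},\qquad t=\lfloor L\ell/5\rfloor.$$
We have $L\le\ell$, $L\le t$, and $n=tW+1\le(\ell W)^2\le\Lambda^{1/16}$. Also $100n^3\le(\ell W)^7$, so Theorem 2 applies to $k$ sources. Since $(\log3)/5<0.22$,
$$14n^2kL3^{t/L}\le28\,\ell\,\Lambda^{1/8+1/2+0.22}\le\Lambda/2.$$
Thus, on $k$ sources, $ICI\ge1/4$ with probability at least $e^{-\Lambda/2}$.

If $k<m$, then $d=m-k\ge2$. Add $d$ sources of zero kurtosis, and take $\mathbf A=\mathrm{diag}(\mathbf A_1,\mathbf A_2)$ with independent uniform orthogonal blocks. An algorithm for this mixture can be simulated on the first $k$ sources. So, with probability at least $e^{-\Lambda/2}$, the first block of its combined output vector is zero or has ICI at least $1/4$.

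The answers do not depend on $\mathbf A_2$. Conditionally on $\mathbf A_1$ and the seed, the second block is therefore zero or has a uniform direction. For a standard Gaussian vector $\mathbf g\in\mathbb R^d$, the probability of ICI below $1/4$ is
$$d\Pr\Big\{g_1^2>4\sum_{i\ge2}g_i^2\Big\}\le d\,E\big\{e^{-2\sum_{i\ge2}g_i^2}\big\}=d\,5^{-(d-1)/2}<0.9.$$
If every nonzero block has ICI at least $1/4$, so does the whole vector.

In either case, the ICI averaged over $\mathbf A$ and the seed is at least $e^{-\Lambda/2}/40>\varepsilon$. The same bound then holds for some fixed $\mathbf A$. Hence $t^*(\varepsilon)\ge t+1\ge\ell\xi/140$.

### A.2 The algorithm

The trilinear map
$$\Phi(\mathbf u,\mathbf v,\mathbf y)=\sum_i\kappa_i(\mathbf a_i^T\mathbf u)(\mathbf a_i^T\mathbf v)(\mathbf a_i^T\mathbf y)\mathbf a_i=\frac1{24}\sum_{\tau,\tau'=\pm1}\tau\tau'F(\mathbf u+\tau\mathbf v+\tau'\mathbf y)$$
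costs four evaluations. Draw a standard Gaussian vector $\mathbf w$, put $x_i=\mathbf a_i^T\mathbf w$, and define
$$\mathbf M=\sum_i\lambda_i\mathbf a_i\mathbf a_i^T,\qquad\lambda_i=\kappa_ix_i^2.$$
This is a cumulant matrix in the sense of [15], and $\mathbf M\mathbf v=\Phi(\mathbf w,\mathbf w,\mathbf v)$. The procedure below resembles a restarted Lanczos method [16] for $\mathbf M$, with FastICA iterations as the filter.

Let $F^j$ denote the $j$-fold iterate of $F$, and set
$$J=\lceil3\ell\rceil,\quad B=\lceil(\ell W)^{1/3}\rceil,\quad R=\left\lceil\frac{2\log(7\mu)}{\log B}\right\rceil,\quad q=\lceil\log_3(3\ell)\rceil,\quad s=3^q.$$
Define a search space and a score by
$$\mathcal K(\mathbf v)=\mathrm{span}\{\mathbf M^jF^J(\mathbf v):0\le j<B\},\qquad S(\mathbf y)=\frac{\|\mathbf y\|^2}{\|F^q(\mathbf y)\|^{2/s}}.$$

1. Set $\mathbf v=F^J(\mathbf w)$.
2. Repeat $R$ times: form the candidates in $\mathcal K(\mathbf v)$ given by Lemma 3, and replace $\mathbf v$ by one of least score.
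3. Output a unit vector $\mathbf y\in\mathcal K(\mathbf v)$ minimizing $\|\mathbf M\mathbf y-(\mathbf y^T\mathbf M\mathbf y)\mathbf y\|$.

From step 1 onward, these vectors have no component along sources of zero kurtosis. We omit those indices from now on. Write $\pi_i$ for the squared norm of the projection of $\mathbf a_i$ onto $\mathcal K(\mathbf v)$.

**Lemma 3:** *From the spanning vectors of $\mathcal K(\mathbf v)$, and without further evaluations, one can form at most $7B^2$ unit vectors of $\mathcal K(\mathbf v)$ such that, for every $i$, one of them satisfies $(\mathbf a_i^T\mathbf y)^2\ge\pi_i/4$.*

*Proof:* Let $\mathbf v'=F^J(\mathbf v)$ and $d=\dim\mathcal K(\mathbf v)$. Gram–Schmidt gives an orthonormal basis $\varphi_j(\mathbf M)\mathbf v'$, $0\le j<d$, where $\varphi_j$ is a known polynomial of degree $j$. Put $\varphi=(\varphi_0,\dots,\varphi_{d-1})$. In this basis, the projection of $\mathbf a_i$ has coordinates $(\mathbf a_i^T\mathbf v')\varphi(\lambda_i)$.

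Consider the curve $\varphi(\theta)/\|\varphi(\theta)\|$, $\theta\in\mathbb R$. The derivative of each coordinate is a polynomial of degree less than $3d$ divided by $\|\varphi\|^3$. Each coordinate thus has at most $3d$ monotone pieces, and the curve has length at most $6d^2$.

Choose at most $6d^2+1$ points of the curve such that every point of it is within distance one of a chosen point. Use them as the coordinate vectors of the candidates. Unit vectors within distance one have inner product at least $1/2$, which proves the claim. ∎

### A.3 The initial vector

Let $u_i=|\lambda_i|^{1/2}$, $U=\sqrt{8K\Lambda}$ and $h=1/(8U)$. Each of the following fails with probability at most $e^{-3\Lambda}$:

- (a) $\max_iu_i\le U$.
- (b) $|\lambda_i-\lambda_j|\ge e^{-10\Lambda}$ for all $i\ne j$.
- (c) Fewer than $6\Lambda$ indices satisfy $u_i>\max_ju_j-h$.

For (a), the Gaussian tail bound gives $me^{-4\Lambda}$. For (b), the density of $x_i^2$ is decreasing, so an interval of length $2\gamma$ has probability at most $2\sqrt\gamma$. A union bound over pairs gives $m^2e^{-5\Lambda}$.

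For (c), we bound the probability that it fails while (a) holds. In that case, for some multiple $a$ of $h$ in $[0,U]$, at least $6\Lambda$ of the $u_i$ exceed $a$ and none exceeds $a+2h$. By the Gaussian Mills ratio bound and $|\kappa_i|\ge1$, the hazard rate of $u_i$ at $u$ is at most $u+1$. Condition on which $u_i$ exceed $a$. Each of these independently stays below $a+2h$ with probability at most $2h(U+2h+1)\le1/2$. The resulting bound is $(8U^2+1)2^{-6\Lambda}\le\frac12e^{-3\Lambda}$. The sharper tail bound $\Pr\{|x_i|>r\}\le e^{-r^2/2}/r$ shows that (a) also fails with probability at most $\frac12e^{-3\Lambda}$, which gives the claim for (c).

These failures contribute at most $3me^{-3\Lambda}\le\varepsilon/2$ to the average ICI. It remains to show that (a)–(c) imply $ICI(\hat{\mathbf w})\le\varepsilon/2$.

### A.4 Progress of the algorithm

For a vector $\mathbf v$ with combined coefficients $c_i$, define
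$$p_i(\mathbf v)=\frac{|\kappa_i|^{1/2}|c_i|}{\max_j|\kappa_j|^{1/2}|c_j|},\qquad Z(\mathbf v)=\sum_ip_i(\mathbf v)^2.$$
The quantity $Z$ measures how many sources are still competing. By (1), $F$ cubes every $p_i$, so $F^J$ raises it to the power $N=3^J\ge\Lambda^3$. By (a) and (c), step 1 gives
$$Z(\mathbf v)\le\min\{m,\ 6\Lambda+m(1-h/U)^{2N}\}\le7\mu. \tag{9}$$

**Lemma 4:** *Assume (a) and (b), and put $\eta=e^{-\Lambda^2}$.*

*(i) If fewer than $B$ indices have $p_i(\mathbf v)\ge1/2$, then $\mathcal K(\mathbf v)$ contains a vector with ICI at most $\eta$.*

*(ii) Otherwise, $\max_i\pi_i\ge B/(32Z(\mathbf v))$.*

*Proof:* Any ratio of two nonzero differences of the $\lambda_i$ is at most $\Gamma=e^{11\Lambda}$ in magnitude. The combined coefficients of $\mathbf v'=F^J(\mathbf v)$ satisfy $|c_i'/c_j'|\le\sqrt K(p_i/p_j)^N$ whenever $p_j>0$. Since $B\le\sqrt\Lambda$,
$$mKB^2\Gamma^{2B}4^{-N}\le\eta. \tag{10}$$

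For (i), choose $i_0$ with $p_{i_0}=1$. Let $f$ be the Lagrange polynomial equal to one at $\lambda_{i_0}$ and zero at the other $\lambda_j$ with $p_j\ge1/2$. Then $f(\mathbf M)\mathbf v'\in\mathcal K(\mathbf v)$. Relative to its $i_0$th coefficient, every other coefficient has magnitude at most $\sqrt K\,\Gamma^B2^{-N}$. Now apply (10).

For (ii), choose $B$ indices with $p_j\ge1/2$. Their eigenvalues are distinct, so $\sum_i\pi_i=\dim\mathcal K(\mathbf v)=B$. Any unit vector $f(\mathbf M)\mathbf v'$ with $\deg f<B$ has $|f(\lambda_j)|\le1/|c_j'|$ at these indices. Lagrange interpolation then gives
$$|c_i'f(\lambda_i)|\le\sqrt K\,B\,\Gamma^B2^{-N}\qquad\text{whenever }p_i<1/4.$$
By (10), the indices with $p_i<1/4$ contribute at most $\eta$ to $\sum_i\pi_i$. There are at most $16Z(\mathbf v)$ other indices, and they contribute at least $B/2$. ∎

In case (i), $\max_i\pi_i\ge1/2$. Every unit vector $\mathbf y$ satisfies $Z(\mathbf y)\le K/\max_i(\mathbf a_i^T\mathbf y)^2$. Lemmas 3 and 4 therefore provide, in both cases, a candidate with
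$$Z(\mathbf y)\le Y:=\max\{8K,\ 128KZ(\mathbf v)/B\}.$$

We next check that the score selects a comparable candidate. Let $r=\max_i|\kappa_i|(\mathbf a_i^T\mathbf y)^2$ and $Z=Z(\mathbf y)$. Then
$$\|\mathbf y\|^2=r\sum_i\frac{p_i^2}{|\kappa_i|}\in[rZ/K,\ rZ],\qquad\|F^q(\mathbf y)\|^2=r^s\sum_i\frac{p_i^{2s}}{|\kappa_i|}\in[r^s/K,\ r^sZ].$$
Hence $Z^{1-1/s}/K\le S(\mathbf y)\le KZ$, and the selected candidate has $Z\le(K^2Y)^{s/(s-1)}$.

As long as $Z(\mathbf v)\le7\Lambda$, we have $K^2Y\le\Lambda^2\le e^{s-1}$. Since $B$ is large in terms of $K$,
$$Z(\mathbf v_{\rm new})\le eK^2Y\le\max\{22K^3,\ Z(\mathbf v)/\sqrt B\}. \tag{11}$$
By (9), (11) and induction, step 2 ends with $Z(\mathbf v)\le22K^3<B/4$. Case (i) of Lemma 4 therefore applies in step 3.

A unit vector with ICI at most $\eta$ has residual at most $2U^2\sqrt\eta$, so the output does too. By (b), all but at most one of the $\lambda_i$ lie at distance at least $e^{-10\Lambda}/2$ from $\hat{\mathbf w}^T\mathbf M\hat{\mathbf w}$. The squared coefficients of $\hat{\mathbf w}$ at those indices sum to at most $16U^4e^{20\Lambda}\eta\le\varepsilon/4$. Thus $ICI(\hat{\mathbf w})\le\varepsilon/2$.

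### A.5 The number of passes

A batch of $k$ evaluations that do not depend on one another costs $\lceil k/W\rceil$ passes. The identity
$$\Phi(\mathbf M^i\mathbf w,\mathbf M^j\mathbf w,\mathbf w)=\mathbf M^{i+j+1}\mathbf w$$
gives all $\mathbf M^j\mathbf w$ with $j<B$, by doubling, in $O(\log B+B/W)=O(\ell)$ passes. After that, the identity $\Phi(\mathbf M^j\mathbf w,\mathbf w,\mathbf v')=\mathbf M^{j+1}\mathbf v'$ gives $\mathbf M\mathbf v',\dots,\mathbf M^B\mathbf v'$ in one batch. These vectors determine both $\mathcal K(\mathbf v)$ and the residuals in step 3.

Since $B^2/W\le4\ell^{2/3}$ and $q=O(\log\ell)$, each repetition of step 2 costs at most
$$J+\lceil4B/W\rceil+q\lceil7B^2/W\rceil=O(\ell)$$
passes. Steps 1 and 3 cost no more. The total is $O(R\ell)=O(\ell\log\mu/\log(\ell W))$, with an absolute constant. ∎
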